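\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Krasulina Estimator under Minimal Moments]{Necessary and Sufficient Moment Conditions for the Krasulina Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{PCA, online updating, heavy tails, almost sure convergence, stable law}

\begin{abstract}
Krasulina's scheme estimates the eigenvector of the smallest eigenvalue of a covariance matrix from a stream $X_1,X_2,\dots$. Its classical guarantee requires four moments. We determine which moments it needs with learning rate $cn^{-a}$, $0<a\le1$. For $a=1$ two moments suffice, even for stationary ergodic data, and for large $c$ the scheme has the same almost sure rates as offline PCA. For i.i.d.\ data on which offline PCA has a nondegenerate Gaussian or stable limit at a power rate, we find the limit law of the scheme, and we give necessary and sufficient conditions for almost sure convergence for every $a$. For independent principal components with finite variance the criterion is $E\|X\|^{4/(3a)}<\infty$. For elliptical data it is $E\|X\|^{2/a}<\infty$. In a model with infinite variance we compute a critical tail index, which depends on the dimension.
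\end{abstract}

\maketitle

\section{Introduction}

Principal component analysis (PCA) makes sense as soon as the data have a covariance matrix. Let $X_1,X_2,\dots$ be centered random vectors in $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$, and put $A_n=X_nX_n^T$. More generally, $A_n$ may be any random symmetric matrices with mean $\Sigma$. We assume that the eigenvalues of $\Sigma$ satisfy $\lambda_1<\lambda_2\le\dots\le\lambda_d$, and we want a unit eigenvector $\theta$ of $\lambda_1$. The offline estimator diagonalizes $n^{-1}\sum_{t\le n}A_t$. The scheme of Krasulina \cite{kra} stores a single vector:
\begin{equation}\label{scheme}
V_{n+1}=V_n-\gamma_{n+1}\Big(A_{n+1}V_n-\frac{\ip{A_{n+1}V_n}{V_n}}{\|V_n\|^2}V_n\Big),\qquad V_0\neq0 .
\end{equation}
Throughout, the learning rate is $\gamma_n=cn^{-a}$ with $c>0$ and $0<a\le1$.

Krasulina studied convergence under $E\|A_n\|^2<\infty$ and $\sum\gamma_n^2<\infty$, that is, with four moments of the data and $a>1/2$. Under the same assumptions Chen \cite{chen} states a rate $n^{-1/2}$ for the alignment loss, and asks whether the scheme can reach the offline rate. For bounded data, \cite{bdf} obtains the rate $1/n$. Oja's closely related rule is analyzed for bounded data in \cite{ok,jain}, and \cite{prs} handles heavy-tailed elliptical data by preprocessing the stream.

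Heavy tails have also been studied for general stochastic approximation. Under a global drift condition, \cite{nguyen} proves almost sure convergence when the noise has $p$ moments and $\sum\gamma_n^p<\infty$. Stable limits appear in \cite{kra2,wang,bmy}, and pathwise conditions for convergence and for rates in \cite{wz,cwk}. These results concern recursions with a single equilibrium, whereas every eigenvector is an equilibrium of \eqref{scheme}. The standard theorems on avoiding unstable equilibria \cite{pem,bd} need noise of finite variance, which again means four moments.

In this paper we answer Chen's question for every distribution that has a covariance, and we find the exact moments needed for almost sure convergence. They can be smaller than the general theory suggests. The scheme may converge although $\gamma_n\|A_n\|$ is almost surely unbounded, a case that the usual comparison with a differential equation \cite{kc} does not cover.

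We borrow that comparison for the stretches of time on which it is valid. We also borrow two ideas about saddle points: the starts attracted to them form a null set \cite{lee}, and two coupled trajectories cannot both be stuck \cite{jin}. Here the coupling resamples one observation, so it needs no variance. The sharp moment comes from a Lyapunov function that sums over all chains of large observations.

\medskip
\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean or the operator norm, $\Rightarrow$ is convergence in law, and $\mathcal F_n=\sigma(A_1,\dots,A_n)$. We put $g=\lambda_2-\lambda_1$, $Q=I-\theta\theta^T$ and $G=\Sigma-\lambda_1I$. The inverse $G^{-1}$ is taken on $\theta^\perp$. Let $U_n=V_n/\|V_n\|$. The error is $y_n=\pm QU_n$, with the sign of $\ip{U_n}\theta$ (plus if it vanishes). Thus
$$\|y_n\|^2=1-\ip{V_n}\theta^2/\|V_n\|^2$$
is the alignment loss. The error $\tilde y_n$ of the offline estimator is defined in the same way. Constants $K$ may depend on the law of the data and on $a,c$, and may change from line to line. A variable without its time index is a generic copy.

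\section{Main Results}

The behavior of the scheme is governed by
$$\zeta_n=QA_n\theta,\qquad W_n=\|A_n-\ip{A_n\theta}\theta I\| .$$
For $A=XX^T$ we have $\zeta=\ip X\theta QX$ and $\|X\|^2/2\le W\le\|X\|^2$. For $1<\alpha\le2$ put $\beta=1-1/\alpha$, and consider two conditions.
\begin{itemize}
\item[(N)] $P(\ip\zeta v\ne0)>0$ for every nonzero $v\perp\theta$.
\item[(S$_\alpha$)] $n^{-1/\alpha}(\zeta_1+\dots+\zeta_n)\Rightarrow Z_1$, where $Z_1$ is not concentrated on a proper affine subspace of $\theta^\perp$.
\end{itemize}
Condition (N) holds if $X$ has a density, and it follows from (S$_\alpha$). By \eqref{offline} below, (S$_\alpha$) says exactly that offline PCA has a nondegenerate limit at rate $n^{-\beta}$, namely $n^\beta\tilde y_n\Rightarrow-G^{-1}Z_1$. For i.i.d.\ data $Z_1$ is strictly $\alpha$-stable, and Gaussian if $\alpha=2$. Let $(Z_u)_{u\ge0}$ be the corresponding L\'evy process.

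\begin{theorem}\label{main}
Let $A_n$ be i.i.d.\ with $E\|A\|<\infty$, assume {\rm(S$_\alpha$)}, and let $V_0\ne0$ be arbitrary.

{\rm(1)} If
\begin{equation}\label{moments}
E\|\zeta\|^{1/a}<\infty\qquad\text{and}\qquad E\,W^{1/(a(1+\beta))}<\infty,
\end{equation}
then $y_n\to0$ almost surely. Otherwise $\limsup\|y_n\|=1$ almost surely.

{\rm(2)} If $a<1$, put $H=G$. If $a=1$, assume $cg>\beta$ and put $H=G-(\beta/c)Q$. Then, whether or not \eqref{moments} holds,
$$\gamma_n^{-\beta}y_n\Rightarrow Y_\infty:=-\int_0^\infty e^{-uH}\,dZ_u .$$
\end{theorem}

The second condition in \eqref{moments} has a simple meaning. The error has size $\gamma_n^\beta$, and a large observation multiplies it by about $\gamma_nW_n$. This destroys the estimate only when $\gamma_n^{1+\beta}W_n$ is of order one. In two standard models the criterion becomes a single moment.

\begin{corollary}\label{cor}
Let $A_n=X_nX_n^T$ with $X_n$ i.i.d., and let $V_0\ne0$ be arbitrary.

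{\rm(1)} Suppose $E\|X\|^2<\infty$, $\lambda_1>0$, and $\ip X\theta$ is independent of $QX$. Then {\rm(S$_2$)} holds, and $y_n\to0$ almost surely if and only if $E\|X\|^{4/(3a)}<\infty$.

{\rm(2)} Suppose $X=\rho\,\Gamma^{1/2}e$, where $e$ is uniform on the unit sphere, $\rho>0$ is any independent random variable, and $\Gamma$ is positive definite with a simple smallest eigenvalue and corresponding eigenvector $\theta$. Then $y_n\to0$ almost surely if and only if $E\|X\|^{2/a}<\infty$.
\end{corollary}

For the classical learning rate we need neither independence nor (S$_\alpha$).

\begin{theorem}\label{ergodic}
Let $\gamma_n=c/n$, and let $(A_n)$ be stationary and ergodic with $E\|A\|<\infty$.

{\rm(1)} For Lebesgue almost every $V_0$, $y_n\to0$ almost surely. If the $A_n$ are i.i.d.\ and {\rm(N)} holds, this is true for every $V_0\ne0$.

{\rm(2)} Let $r_n$ be regularly varying with index $-b$, where $0\le b<\min(1,cg)$. Almost surely on $\{y_n\to0\}$,
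$$\|y_n\|=O(r_n)\iff\|\tilde y_n\|=O(r_n),$$
and the same holds with $o$ in place of $O$.
\end{theorem}

The direction of least variance can exist even when the other variances are infinite. Our last result shows what can happen then.

\begin{theorem}\label{infinite}
Let $A_n=W_ne_ne_n^T$ be i.i.d., where $e$ is uniform on the unit sphere of $\theta^\perp$, and $W$ is independent of $e$ with $P(W>t)=t^{-\nu}$ for $t\ge1$, $0<\nu<1$. Assume $0<\|y_0\|<1$. Let $\varphi\in[0,\pi/2]$ be the angle between $e$ and a fixed line in $\theta^\perp$. The equation
\begin{equation}\label{critical}
E\big[(\cos\varphi)^\nu\cos(\nu(\pi-\varphi))\big]=0
\end{equation}
has exactly one root $\nu_d$ in $(0,1)$. For all $a$ and $c$, $P(y_n\to0)$ equals $1$ if $\nu>\nu_d$ and $0$ if $\nu<\nu_d$. Moreover $\nu_2=1/2$, and $1-\nu_d\sim\sqrt{2/(\pi d)}$ as $d\to\infty$.
\end{theorem}

So no moment of $X$ of order below two suffices in all dimensions, even for data lying exactly in a hyperplane.

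Theorems \ref{main} and \ref{ergodic} apply to the top eigenvector on replacing $A_n$ by $-A_n$. In both theorems, $y_n\to0$ also gives $n^{-1}\sum_{t\le n}\ip{A_tU_{t-1}}{U_{t-1}}\to\lambda_1$ almost surely, since the $t$-th term is $\ip{A_t\theta}\theta+o(\|A_t\|)$.

\section{Proof of the Theorems}

Adding a multiple of $I$ to $A_n$ changes neither estimator, so we assume $\ip{A_n\theta}\theta=0$. With $B=QAQ$ we then have
$$A\theta=\zeta,\qquad \|A\|=W\le\|\zeta\|+\|B\|,\qquad E\zeta=0,\qquad EA=EB=G .$$
Let bars denote averages over $t\le n$. Since $\bar A_n\to G$ almost surely, its smallest eigenvalue $\tilde\lambda$ tends to $0$ and its eigenvector $u\theta+\tilde y_n$ tends to $\theta$. The eigenvector equation gives $u\bar\zeta_n+\bar B_n\tilde y_n=\tilde\lambda\tilde y_n$, so
\begin{equation}\label{offline}
\tilde y_n=-(G^{-1}+o(1))\bar\zeta_n\quad\text{almost surely.}
\end{equation}

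Put $\omega(t)=\min(t,t^2)$. Dominated convergence gives $E\omega(\gamma W)=o(\gamma)$ as $\gamma\to0$. For a unit vector $U$, let $\xi=\xi(A,U)=AU-\ip{AU}UU$, which is orthogonal to $U$. One step sends $U$ to
$$U'=(U-\gamma\xi)/\sqrt{1+\gamma^2\|\xi\|^2}.$$
This is a rotation by $\arctan(\gamma\|\xi\|)<\pi/2$, so the sign of $\ip{U_n}\theta$ cannot change while $\|y_n\|\le1/2$. The map is odd, so we may take $U=u\theta+y$ with $u\ge0$ and $y\perp\theta$. Then
\begin{equation}\label{step}
\|\xi\|\le\|\zeta\|+W\|y\|,\qquad\|U'-U\|\le\gamma\|\xi\|,\qquad\|U'-U+\gamma\xi\|\le\omega(\gamma\|\xi\|).
\end{equation}
From $Q\xi=u\zeta+By-(2u\ip\zeta y+\ip{By}y)y$ we get
\begin{equation}\label{xi}
\|Q\xi-\zeta-By\|\le3\|y\|^2(\|\zeta\|+\|B\|\|y\|),
\end{equation}
and therefore
\begin{equation}\label{lin}
\begin{gathered}
QU'=y-\gamma(\zeta+By)+R,\\
\|R\|\le K\big(\gamma W\|y\|^2+\omega(\gamma W)\|y\|+\omega(\gamma\|\zeta\|)\big).
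\end{gathered}
\end{equation}

We begin with the global behavior. The \emph{block} starting at $N$ is $(N,N']$, where $N'$ is the least integer with $\sum_{N<t\le N'}\gamma_t\ge1$. For $0<\eta<1$, call it \emph{$\eta$-good} if, with $t$ and $m$ ranging over the block,
$$\max_t\gamma_t(1+W_t)\le\eta,\qquad\sum_t\gamma_tW_t\le EW+1,\qquad\max_m\Big\|\sum_{N<t\le m}\gamma_t(A_t-G)\Big\|\le\eta .$$

\begin{lemma}\label{good}
Let $(A_n)$ be stationary and ergodic, and fix $\eta$. The probability that the block starting at $N$ is $\eta$-good tends to $1$. If $a=1$, then almost surely this block is $\eta$-good for all large $N$.
\end{lemma}

\begin{proof}
By the ergodic theorem, $T_m=\sum_{t\le m}(A_t-G)=o(m)$ almost surely. The block has at most $K/\gamma_N$ steps. Summation by parts bounds the third quantity by $\gamma_N\max_{k\le K/\gamma_N}\|T_{N+k}-T_N\|$. If $a=1$, this tends to $0$ almost surely. For any $a$, it has the law of $\gamma_N\max_{k\le K/\gamma_N}\|T_k\|$, which tends to $0$. The same argument for $W_t-EW$ gives the second condition, and differences of consecutive partial sums give the first.
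\end{proof}

Call $\{U:|\ip U\theta|\le\epsilon\}$ the \emph{$\epsilon$-band}, and put $\mathcal C_\kappa=\{\Delta:\|Q\Delta\|\le\kappa|\ip\Delta\theta|\}$.

\begin{lemma}\label{block}
Fix $\kappa\ge1$. Let $\epsilon$ be small enough given $\kappa$, and $\eta$ small enough given $\epsilon$. There is $\rho=\rho(\epsilon)<1$ such that the map $\Phi:U_N\mapsto U_{N'}$ of any $\eta$-good block has the following properties.

{\rm(1)} If $U$ is outside the $\epsilon/2$-band, so is $\Phi(U)$, and $\|Q\Phi(U)\|\le\rho\|QU\|+K\eta$. During the block, $\|QU_t\|\le\|QU_N\|+K\eta$.

{\rm(2)} If $U,\hat U$ are in the $\epsilon$-band and $U-\hat U\in\mathcal C_\kappa$, then $\Phi(U)-\Phi(\hat U)\in\mathcal C_\kappa$ and
$$|\ip{\Phi(U)-\Phi(\hat U)}\theta|\ge e^{g/2}|\ip{U-\hat U}\theta| .$$
\end{lemma}

\begin{proof}
The flow of $-\xi(G,\cdot)$ is $\Phi^s(U)=e^{-sG}U/\|e^{-sG}U\|$. Carry a unit tangent vector along the block by the derivative of the scheme, and let $x_t=(U_t,\Delta_t)$ be the resulting pair. Each step multiplies $\|\Delta_t\|$ by at most $1+K\gamma_tW_t$, so $\|\Delta_t\|\le K$. Also
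$$x_t=x_{t-1}+\gamma_tF(A_t,x_{t-1})+O(\gamma_t^2W_t^2),$$
where $F(A,U,\Delta)=-(\xi(A,U),D_U\xi(A,U)\Delta)$ is linear in $A$ and polynomial in $x$. Hence $x_t$ has total variation at most $K$, and summation by parts bounds the partial sums of $\gamma_tF(A_t-G,x_{t-1})$ by $K\eta$. Since $\sum\gamma_t^2W_t^2\le K\eta$, we obtain
$$x_m=x_N+\sum_{N<t\le m}\gamma_tF(G,x_{t-1})+O(\eta).$$
By Gronwall's inequality, $x_t$ follows the flow of $F(G,\cdot)$ within $K\eta$. In particular $\|\Phi-\Phi^1\|_{C^1}\le K\eta$ on the sphere.

The flow multiplies the tangent of the angle to the line $\mathbb R\theta$ by at most $e^{-gs}$. This gives (1).

In (2), $\Delta=U-\hat U$ has norm at most $2(1+\kappa)\epsilon$. So both points lie within $O(\epsilon)$ of a unit vector $v\perp\theta$, and
$$\Phi(U)-\Phi(\hat U)=D\Phi^1(v)\Delta+O\big((\epsilon+\eta)|\ip\Delta\theta|\big),$$
with constants depending on $\kappa$. Here $D\Phi^1(v)=\mu(I-v'v'^T)e^{-G}$, where $v'=\Phi^1(v)\perp\theta$ and $\mu=1/\|e^{-G}v\|\ge e^g$. This matrix multiplies $\theta$ by $\mu$, and it maps $\theta^\perp$ to itself with norm at most $\mu e^{-g}$. So (2) holds for small $\epsilon$ and $\eta$.
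\end{proof}

Next, we show that the randomness of one observation is enough to leave the wrong eigenvectors.

\begin{lemma}\label{escape}
Let $A_n$ be i.i.d.\ and assume {\rm(N)}. There are $p_0,K_1>0$ such that the following holds for each $\delta>0$, all small $\eta$ and all large $N$. Take $m=\lceil K_1\log N\rceil$ consecutive blocks, starting at $N+1$ and ending at $N^*$. Then
$$P(\|y_{N^*}\|\le\delta\mid\mathcal F_N)\ge p_0\,P(\text{all $m$ blocks are $\eta$-good}).$$
\end{lemma}

\begin{proof}
Let $\hat A$ be an independent copy of $A$. By (N), $\ip\zeta v$ is centered and nonconstant for each unit $v\perp\theta$. By compactness there are $R_0\ge1$ and $p_0>0$ such that, for all such $v$, the event
$$\mathcal E_v=\{W\le R_0,\ \hat W\le R_0,\ |\ip{\zeta-\hat\zeta}v|\ge1/R_0\}$$
has probability at least $2p_0$. Take $\kappa=4R_0^2$ and a small $\epsilon$ in Lemma \ref{block}.

Run two trajectories from $U_N$. At step $N+1$ they use $A$ and $\hat A$, and afterwards they use the same data. Let $v$ be the direction of $QU_N$, chosen arbitrarily if $QU_N=0$. Suppose that $\mathcal E_v$ occurs and that all $m$ blocks are good. Given $\mathcal F_N$, these two events are independent.

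If $U_N$ is outside the $\epsilon$-band, both trajectories are outside the $\epsilon/2$-band at time $N+1$. Otherwise, with $\gamma=\gamma_{N+1}$, their difference $\Delta$ at that time satisfies $\|\Delta\|\le2\gamma R_0$ and, by \eqref{step},
$$|\ip\Delta\theta|\ge\gamma\big(\sqrt{1-\epsilon^2}/R_0-2R_0\epsilon\big)-2\gamma^2R_0^2\ge\gamma/(2R_0).$$
Thus $\Delta\in\mathcal C_\kappa$. By Lemma \ref{block}(2), one trajectory is outside the $\epsilon$-band at some block endpoint within $K\log N$ blocks. In either case, Lemma \ref{block}(1) shows that at least one trajectory has $\|y_{N^*}\|\le\delta$. Both have the conditional law of the scheme, so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ergodic}]
(1) Cut time into consecutive blocks with endpoints $n_j$. Fix a sample path on which, for every $\eta$, all late blocks are $\eta$-good. Take $\kappa=1$. By Lemma \ref{block}(1), either $y_n\to0$ or $U_{n_j}$ is in the $\epsilon$-band for all large $j$.

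Let $\mathcal T_j$ be the closed set of states at time $n_j$ that lie in the band at this and all later endpoints. For large $j$, Lemma \ref{block}(2) shows that no two distinct points of $\mathcal T_j$ differ by an element of $\mathcal C_1$. So $\mathcal T_j$ meets each meridian from $-\theta$ to $\theta$ at most once, and it is a null set.

Each step is a real analytic map of the sphere. It is homotopic to the identity, by letting $\gamma\to0$, and hence it is onto. By Sard's theorem its Jacobian is not identically zero, so the Jacobian vanishes only on a null set. Preimages of null sets are therefore null. Thus the bad starts form a null set, and Fubini's theorem gives the first claim.

For i.i.d.\ data with (N), Lemma \ref{escape} with $\delta=1/2$, together with Lemmas \ref{good} and \ref{block}(1), gives $P(y_n\to0\mid\mathcal F_N)\ge p_0/2$ for large $N$. L\'evy's zero--one law gives the second claim.

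(2) By \eqref{offline} we may replace $\tilde y_n$ by $\bar\zeta_n$. Since $y_n\to0$ and $\gamma_nW_n\to0$, for large $n$ we can write \eqref{lin} as
\begin{equation}\label{path}
y_n=(I-\gamma_nB_n')y_{n-1}-\gamma_n\zeta_n+R_n',
\end{equation}
where $B_n'$ acts on $\theta^\perp$, $\|B_n'-B_n\|=o(1)W_n$ and $\|R_n'\|\le K\gamma_n^2\|\zeta_n\|^2$.

Suppose $\bar\zeta_n=O(r_n)$. Then also $\gamma_n\zeta_n=O(r_n)$. The vector $w_n=y_n+c\bar\zeta_n$ satisfies
$$w_n=(I-\gamma_nB_n')w_{n-1}+\gamma_n(cB_n'-I)\bar\zeta_{n-1}+R_n' .$$
The last two terms are $O(\gamma_n(1+W_n)r_n)$. Within a block, the products of the matrices $I-\gamma_nB_n'$ are bounded. The product over a whole block tends to $e^{-G}$, by the summation by parts used in Lemma \ref{block}. Hence
$$\|w_{n_{j+1}}\|\le(e^{-g}+o(1))\|w_{n_j}\|+O(r_{n_j}).$$
Since $r_{n_{j+1}}/r_{n_j}\to e^{-b/c}>e^{-g}$, we get $w_n=O(r_n)$, first at the endpoints and then between them. So $y_n=O(r_n)$.

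Conversely, suppose $y_n=O(r_n)$. Then \eqref{path} and $\gamma_n\zeta_n\to0$ give $\gamma_n\zeta_n=O(r_n)$. Multiplying \eqref{path} by $n$ and summing,
$$cn\bar\zeta_n=-ny_n+O\Big(1+\sum_{t\le n}(1+W_t)r_t\Big)=O(nr_n).$$
The last step sums over dyadic ranges, using $\sum_{t\le n}W_t=O(n)$ and $b<1$. Both arguments remain valid with $o$.
\end{proof}

From now on the $A_n$ are i.i.d. When $a<1$ there may be infinitely many bad blocks, but the scheme still returns to $\theta$ quickly.

\begin{lemma}\label{return}
Assume {\rm(N)} and $a<1$. Let $0<\chi<1-a$ and $\ell_n=\lfloor n^{a+\chi}\rfloor$. For every $\delta>0$,
$$P\big(\|y_t\|\le\delta\text{ for some }t\in[n-2\ell_n,n-\ell_n]\big)\to1 .$$
In particular $\liminf\|y_n\|=0$ almost surely.
\end{lemma}

\begin{proof}
The interval has room for $n^\chi/(K\log n)$ successive applications of Lemma \ref{escape}. Disjoint blocks are independent. So by Lemma \ref{good}, each application succeeds with conditional probability at least $p_0(1-o(1))^{K\log n}=n^{-o(1)}$.
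\end{proof}

We turn to the behavior near $\theta$, for which we use the bound
\begin{equation}\label{upper}
E\omega(t\|\zeta\|)\le Kt^\alpha\qquad(t>0).
\end{equation}
It holds if $E\|\zeta\|^\alpha<\infty$. It also follows from (S$_\alpha$). Indeed, by the description of domains of normal attraction \cite[Section 2.6]{il}, (S$_2$) forces $E\|\zeta\|^2<\infty$, and (S$_\alpha$) with $\alpha<2$ forces $P(\|\zeta\|>t)=O(t^{-\alpha})$.

Put $q=1/a$ and $s=2q/\beta$. Let $\mathcal H$ be the class of positive $C^2$ functions on $(0,\infty)$ with
$$\phi/2\le x\phi'\le s\phi,\qquad x^2|\phi''|\le3s^2\phi .$$
They satisfy $\phi(tx)\le t^s\phi(x)$ for $t\ge1$. The class is closed under dilations of $x$ and under finite-valued positive mixtures. It contains $\phi(x)=x$ and
$$h(x)=x^s(1+x)^{1/2-s}\le\min(x^s,x^{1/2})\le x .$$
Given $\gamma$, put $\sigma=\gamma^\beta$, so that $(\gamma/\sigma)^\alpha=\gamma$, and define
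\begin{align*}
\mathcal K_\gamma\phi(x)&=\gamma^{-1}E[\phi(\gamma Wx);\ \gamma W>1],\\
S_\gamma(\phi)&=\gamma\phi(\sigma)+E[\phi(\gamma\|\zeta\|);\ \gamma\|\zeta\|>\sigma].
\end{align*}

\begin{lemma}\label{drift}
Assume \eqref{upper}. There is $K_0$ such that the following holds for all small $\gamma$ and all $\phi\in\mathcal H$. Put $x_n=(\|y_n\|^2+\sigma^2)^{1/2}$. If $\gamma/2\le\gamma_{n+1}\le\gamma$ and $\|y_n\|\le1/2$, then
\begin{equation}\label{d1}
E[\phi(x_{n+1})\mid\mathcal F_n]\le(1-g\gamma/16)\phi(x_n)+K_0\gamma\,\mathcal K_\gamma\phi(x_n)+K_0S_\gamma(\phi).
\end{equation}
In particular,
\begin{equation}\label{d2}
E[x_{n+1}\mid\mathcal F_n]\le(1-g\gamma/32)x_n+K\gamma\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $n$. Let $f(y)=\phi((\|y\|^2+\sigma^2)^{1/2})$ and
$$\Psi(t)=\phi(x)\omega(t/x)+\phi(t)1_{t>x}.$$
The function $\Psi$ is increasing, and $\Psi(2t)\le K\Psi(t)$. We have $\|\nabla f\|\le s\phi(x)/x$ and $\|\nabla^2f\|\le K\phi(x)/x^2$. For every $\Delta$,
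$$f(y+\Delta)\le f(y)+\ip{\nabla f}\Delta+K\Psi(\|\Delta\|).$$
This follows from Taylor's formula if $\|\Delta\|\le x/2$, and from $f(y+\Delta)\le\phi(3\|\Delta\|)$ otherwise.

Take $\Delta=QU'-y$ and $J=\gamma(\|\zeta\|+Wx)$. By \eqref{step}, $\|\Delta\|\le J$. Replacing $\Delta$ by $-\gamma_{n+1}Q\xi$ in the linear term costs at most $s\phi(x)\omega(J)/x\le K\Psi(J)$, since $x\le2$. The linear term then has mean
$$-\gamma_{n+1}\frac{\phi'(x)}x\ip{Gy}y(1-\|y\|^2)\le-\frac{3g}{16}\gamma\phi(x)\Big(1-\frac{\sigma^2}{x^2}\Big).$$
Also $\Psi(J)\le K\Psi(\gamma Wx)+K\Psi(\gamma\|\zeta\|)$, where
\begin{align*}
E\Psi(\gamma Wx)&=o(\gamma)\phi(x)+\gamma\mathcal K_\gamma\phi(x),\\
E\Psi(\gamma\|\zeta\|)&\le K\gamma(\sigma/x)^\alpha\phi(x)+S_\gamma(\phi).
\end{align*}
The terms containing $\sigma/x$ add up to at most $K\gamma(\sigma/x)^\alpha\phi(x)$. This is at most $g\gamma\phi(x)/16$ when $x/\sigma$ exceeds a large constant, and at most $K\gamma\phi(\sigma)$ otherwise. This proves \eqref{d1}.

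For $\phi(x)=x$ we have $\mathcal K_\gamma\phi=E[W;\gamma W>1]\phi=o(1)\phi$, and $S_\gamma(\phi)\le K\gamma\sigma$ by \eqref{upper}. This gives \eqref{d2}.
\end{proof}

We can now prove that \eqref{moments} is sufficient.

\begin{lemma}\label{sufficient}
Let $a<1$, and assume {\rm(N)}, \eqref{upper} and \eqref{moments}. Then $y_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Put $p=\max(1,q/(1+\beta))$. Then $EW^p<\infty$ and $p<q<s$. Let $M=16K_0/g$ and
$$\phi_\gamma=\sum_{j\ge0}(M\mathcal K_\gamma)^jh .$$
The $j$-th term accounts for chains of $j$ large observations. For small $\gamma$ we have $ME[W;\gamma W>1]\le1/2$, so $h(x)\le\phi_\gamma(x)\le2x$ and $\phi_\gamma\in\mathcal H$. Since $M\mathcal K_\gamma\phi_\gamma\le\phi_\gamma$, \eqref{d1} becomes
\begin{equation}\label{super}
E[\phi_\gamma(x_{n+1})\mid\mathcal F_n]\le\phi_\gamma(x_n)+K_0S_\gamma(\phi_\gamma).
\end{equation}
Let $N_i=2^iN$ and $\bar\gamma_i=\gamma_{N_i}$, so that $N_i=c^q\bar\gamma_i^{-q}$. We claim that
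\begin{equation}\label{source}
\sum_{i\ge0}N_iS_{\bar\gamma_i}(\phi_{\bar\gamma_i})\to0\qquad\text{as }N\to\infty .
\end{equation}
If $k\in\{p,q\}$ and $0<v_{i+1}\le2^{-a}v_i$, summing two geometric series gives
\begin{equation}\label{geo}
\sum_{i\ge0}v_i^{-k}h(v_it)\le Kt^k\min\big(1,(v_0t)^{s-k}\big).
\end{equation}
So the term $j=0$ contributes to \eqref{source} at most
$$K\sum_i\bar\gamma_i^{\,1-q+s\beta}+KE\big[\|\zeta\|^q\min(1,(\gamma_N\|\zeta\|)^{s-q})\big]\to0 .$$

For the other terms let $r=\max(\alpha,q)>p$. By \eqref{upper} and \eqref{moments}, $P(\|\zeta\|>t)\le Kt^{-r}$. Hence $P(\gamma\|\zeta\|>\sigma t)\le K\gamma t^{-r}$. Let $Y$ be an independent variable with $P(Y>t)=t^{-r}$ for $t\ge1$. Then $S_\gamma(\phi)\le K\gamma E\phi(\sigma Y)$ for every nonnegative increasing $\phi$. So a term $j\ge1$ contributes at most
$$KM^jE\Big[\sum_i\bar\gamma_i^{\,1-q-j}\,h\big(\bar\gamma_i^{\,j+\beta}YW_1\cdots W_j\big);\ \min_{l\le j}W_l>1/\gamma_N\Big].$$
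The choice of $p$ gives
$$p(j+\beta)=p(1+\beta)+p(j-1)\ge q+j-1 .$$
We may therefore apply \eqref{geo} with $k=p$ and $v_i=\bar\gamma_i^{\,j+\beta}$. The contribution is at most
$$K\,EY^p\,\big(ME[W^p;\ W>1/\gamma_N]\big)^j,$$
with $K$ independent of $j$. Summing over $j\ge1$ proves \eqref{source}.

Condition on $\mathcal F_N$ with $\|y_N\|\le1/2$, and let $\tau$ be the first $n\ge N$ with $\|y_n\|>1/2$. On $[N_i,N_{i+1}]$ we use $\gamma=\bar\gamma_i$. By \eqref{d2},
$$E[\|y_{N_{i+1}}\|;\ \tau>N_{i+1}]\le2e^{-gN_i\bar\gamma_i/32}+K\bar\gamma_i^{\,\beta}.$$
As $a<1$, the sum of these bounds over $i$ tends to $0$ with $N\to\infty$. For $0<\eta\le1/2$, optional stopping in \eqref{super} gives
\begin{multline*}
h(\eta)P\Big(\tau>N_i,\ \max_{N_i\le n\le N_{i+1}}\|y_n\|>\eta\Big)\\
\le2E[\|y_{N_i}\|;\ \tau>N_i]+2\bar\gamma_i^{\,\beta}+K_0N_iS_{\bar\gamma_i}(\phi_{\bar\gamma_i}).
\end{multline*}
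The right sides sum to at most $2\|y_N\|+o(1)$, with a deterministic $o(1)$. By the Borel--Cantelli lemma, $y_n\to0$ almost surely on $\{\tau=\infty\}$. Taking $\eta=1/2$,
$$P(y_n\to0\mid\mathcal F_N)\ge1-\frac{2\|y_N\|+o(1)}{h(1/2)} .$$
By Lemma \ref{return}, the left side has upper limit $1$ almost surely. L\'evy's zero--one law finishes the proof.
\end{proof}

Necessity will follow from the limit law, which we prove next. Put $\sigma_n=\gamma_n^\beta$, and define $L_n\in\theta^\perp$ by $L_0=0$ and $L_n=(I-\gamma_nG)L_{n-1}-\gamma_n\zeta_n$.

\begin{lemma}\label{linear}
Under the assumptions of Theorem \ref{main}(2), $L_n/\sigma_n$ is uniformly integrable and converges in law to $Y_\infty$, which has a density on $\theta^\perp$.
\end{lemma}

\begin{proof}
We have $L_n/\sigma_n=-\sum_{t\le n}\gamma_t^{1/\alpha}\Pi_{t,n}\zeta_t$, where, on $\theta^\perp$,
$$\Pi_{t,n}=\prod_{t<l\le n}\frac{\sigma_{l-1}}{\sigma_l}(I-\gamma_lG)=\prod_{t<l\le n}\big(I-\gamma_lH+o(\gamma_l)\big).$$
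Since $H$ is positive definite there, $\|\Pi_{t,n}\|$ decays exponentially in $\sum_{t<l\le n}\gamma_l$. Thus $\sum_t\gamma_t\|\Pi_{t,n}\|^\alpha\le K$ and $\max_t\gamma_t^{1/\alpha}\|\Pi_{t,n}\|\to0$.

For independent centered vectors $Y_t$, truncation at norm $1$ and the inequalities of Chebyshev and Markov give $P(\|\sum Y_t\|>1)\le K\sum E\omega(\|Y_t\|)$. With \eqref{upper} this yields $P(\|L_n\|>u\sigma_n)\le Ku^{-\alpha}$, and hence uniform integrability.

Let $e^{-\psi}$ be the characteristic function of $Z_1$, so that $\psi(tv)=t^\alpha\psi(v)$ for $t>0$. Locally uniform convergence of characteristic functions in (S$_\alpha$) gives $\log Ee^{i\ip v\zeta}=-\psi(v)+o(\|v\|^\alpha)$ as $v\to0$. Therefore
$$\log Ee^{-i\ip v{L_n}/\sigma_n}=-\sum_t\gamma_t\psi(\Pi_{t,n}v)+o(1)\to-\int_0^\infty\psi(e^{-uH}v)\,du,$$
which identifies the limit. Nondegeneracy and homogeneity give $\operatorname{Re}\psi(v)\ge\|v\|^\alpha/K$. So the limiting characteristic function is integrable, and there is a density.
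\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
If $a=1$, put $m=\lfloor\log n\rfloor$. If $a<1$, put $m=n-\ell_n$, with $\chi<\min(1-a,a\beta)$. Fix a small $\eta>0$. Constants $K$ in this proof do not depend on $\eta$. Let $\Omega_t$ be the event that $\|y_l\|\le\eta$ for $m\le l\le t$.

First, $P(\Omega_n)\to1$. For $a=1$ this follows from Theorem \ref{ergodic}(1). For $a<1$, take $\delta<\eta$ and start from the first visit provided by Lemma \ref{return}. By \eqref{d2} and optional stopping, the probability of exceeding $\eta$ by time $n$ is at most $(\delta+K\sigma_n+K\ell_n\gamma_n\sigma_n)/\eta$. This tends to $\delta/\eta$, and $\delta$ is arbitrary.

Put $D_t=y_t-L_t$, $f_t=(\|D_t\|^2+\eta^2\sigma_t^2)^{1/2}$ and $b_t=E[f_t;\Omega_t]$. Write $D,L,f,\sigma$ for the values at time $t-1$, and $\gamma=\gamma_t$. On $\Omega_t$, \eqref{lin} gives
$$D_t=D+\Delta+R,\qquad\Delta=-\gamma B_tD-\gamma(B_t-G)L .$$
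As a function of $D$, $f$ is $1$-Lipschitz. Using this, concavity of the square root, and $\sigma_t\le\sigma$, we get on $\Omega_t$
$$f_t\le f+\ip D\Delta/f+2f\omega(\|\Delta\|/f)+\|R\| .$$
The right side is always nonnegative, so we may integrate it over the larger event $\Omega_{t-1}$. We bound its terms for large $t$.

The linear term has conditional mean at most $-g\gamma\|D\|^2/f\le-g\gamma f+g\gamma\eta\sigma$. With $W'=W_t+\|G\|$,
$$f\omega(\|\Delta\|/f)\le Kf\omega(\gamma W')+K\gamma W'\|L\|\min\Big(1,\frac{\gamma W'\|L\|}{\eta\sigma}\Big).$$
The first part has conditional mean $o(\gamma)f$. The second has mean $o(\gamma\sigma)$, because $W'\|L\|/\sigma$ is uniformly integrable by Lemma \ref{linear} and independence. Finally, by \eqref{lin} and \eqref{upper}, on $\Omega_{t-1}$ the conditional mean of $\|R\|$ is at most $K\eta\gamma(f+\|L\|)+K\gamma\sigma^\alpha$. Altogether,
$$b_t\le(1-(g-K\eta)\gamma_t)b_{t-1}+K\eta\gamma_t\sigma_t,\qquad b_m\le K .$$
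Iterating, and using $cg>\beta$ when $a=1$, we obtain $b_n\le o(\sigma_n)+K\eta\sigma_n$. As $\eta$ is arbitrary, $D_n/\sigma_n\to0$ in probability. Lemma \ref{linear} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
For $a=1$, \eqref{moments} holds automatically and Theorem \ref{ergodic} applies. For $a<1$, sufficiency is Lemma \ref{sufficient}. Suppose then that $a<1$ and \eqref{moments} fails. For every $T>0$,
\begin{equation}\label{diverge}
\sum_nP\big(\gamma_{n+1}(\|\zeta\|+\sigma_nW)>T\big)=\infty .
\end{equation}
We must exclude cancellation between $\zeta$ and $By_n$. We claim that
\begin{equation}\label{small}
\lim_{\delta\to0}\limsup_{n\to\infty}\sup_AP\big(\|\xi(A,U_n)\|<\delta(\|\zeta\|+\sigma_nW)\big)=0,
\end{equation}
where the supremum is over deterministic symmetric $A\ne0$ with $\ip{A\theta}\theta=0$.

Put $k_n=\|\zeta\|+\sigma_n\|B\|$, which is at least $(\|\zeta\|+\sigma_nW)/2$ for large $n$. By \eqref{xi} and part (2),
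$$\|\xi(A,U_n)\|/k_n\ge\|\zeta^*+B^*y_n/\sigma_n\|-o_P(1)$$
uniformly in $A$, where $(\zeta^*,B^*)=(\zeta,\sigma_nB)/k_n$ satisfies $\|\zeta^*\|+\|B^*\|=1$. If \eqref{small} failed, a convergent subsequence of such pairs would give a nonzero affine map that vanishes at $Y_\infty$ with positive probability. This is impossible, since $Y_\infty$ has a density.

Fix $0<\epsilon<1$, and let
$$\mathcal E_n=\{\|y_n\|\le\epsilon,\ \gamma_{n+1}\|\xi(A_{n+1},U_n)\|>1/\epsilon\}.$$
Suppose that, for some $M$, the event $\Omega=\{\sum_nP(\mathcal E_n\mid\mathcal F_n)\le M\}$ has probability $\pi_0>0$. With $A$ independent of the whole stream,
$$M\ge\sum_nP\big(\Omega,\ \|y_n\|\le\epsilon,\ \gamma_{n+1}\|\xi(A,U_n)\|>1/\epsilon\big).$$
Condition on $A$, and use \eqref{small} and $P(\|y_n\|>\epsilon)\to0$. For a small $\delta$ and all large $n$, the $n$-th term is at least
$$\frac{\pi_0}2P\big(\delta\gamma_{n+1}(\|\zeta\|+\sigma_nW)>1/\epsilon\big).$$
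This contradicts \eqref{diverge}. By the conditional Borel--Cantelli lemma, $\mathcal E_n$ therefore occurs infinitely often almost surely. On $\mathcal E_n$, the angle between $U_{n+1}$ and the line $\mathbb R\theta$ is at least $\arctan(1/\epsilon)-\arcsin\epsilon$. Letting $\epsilon\to0$ gives $\limsup\|y_n\|=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) The vector $\zeta$ has covariance $\lambda_1Q\Sigma Q$, so (S$_2$) holds. The second condition in \eqref{moments} reads $E\|X\|^{4/(3a)}<\infty$. It implies the first, because $E\|\zeta\|^{1/a}=E|\ip X\theta|^{1/a}\,E\|QX\|^{1/a}$.

(2) Suppose $E\|X\|^{2/a}<\infty$. Then $\Sigma$ is a multiple of $\Gamma$, and (N) holds. Use Theorem \ref{ergodic} if $a=1$, and Lemma \ref{sufficient} with $\alpha=\min(2,1/a)$ if $a<1$.

For the converse, $\|\xi(XX^T,U)\|=\|X\|^2|\sin\vartheta\cos\vartheta|$, where $\vartheta$ is the angle between $X$ and $U$. The direction of $X$ has a bounded density and is independent of $\rho$. So there is $\delta>0$ with $P(\|\xi\|\ge\delta\rho^2\mid\rho)\ge1/2$ for all $U$. If $E\rho^{2/a}=\infty$, the conditional Borel--Cantelli lemma gives infinitely many rotations by more than $\pi/4$, almost surely.
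\end{proof}

\section{Example with Infinite Variance}

\begin{proof}[Proof of Theorem \ref{infinite}]
For complex $w$ and the principal power,
\begin{equation}\label{mellin}
\int_0^\infty\nu t^{-1-\nu}\log|1+tw|\,dt=\frac\pi{\sin\pi\nu}\operatorname{Re}w^\nu .
\end{equation}
For $w>0$ this is a beta integral after integration by parts. The other cases follow by analytic continuation of the version with $\log(1+tw)$, and by continuity on the negative axis. Hence, uniformly in $|w|\le1$ as $\gamma\to0$,
\begin{gather*}
E\log|1+\gamma Ww|=\gamma^\nu\frac\pi{\sin\pi\nu}\operatorname{Re}w^\nu+O(\gamma),\\
E\log^2|1+\gamma Ww|=O(\gamma^\nu).
\end{gather*}

Let $z_n=\|y_n\|/|\ip{U_n}\theta|$. Consider one step, with $t=\gamma W$ and $\ell=\|y\|^2$. Let $\varphi$ be the angle between the lines of $e$ and $y$, and put $k=\cos\varphi$. The law of $\varphi$ does not depend on the past. The unnormalized new vector is $(1+t\ell k^2)U-t\ip eye$. Identifying the plane of $y$ and $e$ with $\mathbb C$, we find
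$$\frac{z'}z=\frac{|1+tk(\ell k-\exp(i\varphi))|}{1+t\ell k^2}.$$
So the increment of $\log z$ has conditional second moment $O(\gamma^\nu)$ and conditional mean $\gamma^\nu\Lambda(\ell)+O(\gamma)$, where
$$\Lambda(\ell)=\frac\pi{\sin\pi\nu}E\Big[k^\nu\big(\operatorname{Re}(\ell k-\exp(i\varphi))^\nu-(\ell k)^\nu\big)\Big].$$
This function is continuous, and $\Lambda(0)$ has the sign of the left side of \eqref{critical}. For $0\le v\le k$ we have $|v-\exp(i\varphi)|\ge k-v$. Integrating the derivative in $v$,
$$\operatorname{Re}(v-\exp(i\varphi))^\nu-\operatorname{Re}(-\exp(i\varphi))^\nu\le k^\nu-(k-v)^\nu\le v^\nu .$$
Thus $\Lambda(\ell)\le\Lambda(0)$ on $[0,1]$.

Since $\sum\gamma_n^\nu=\infty$, the martingale strong law gives, almost surely,
$$\log z_n=\sum_{j\le n}\gamma_j^\nu\Lambda(\|y_{j-1}\|^2)+o\Big(\sum_{j\le n}\gamma_j^\nu\Big).$$
If $\Lambda(0)<0$, then $z_n\to0$. If $\Lambda(0)>0$, then $y_n\to0$ would force $z_n\to\infty$, which is impossible.

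It remains to locate the change of sign. By \eqref{mellin},
$$\frac{2^\nu}\nu\Lambda(0)=\frac12\int_0^\infty(t/2)^{-\nu}\,E\log\big(1+(t^2-2t)k^2\big)\,\frac{dt}t .$$
The expectation is negative for $t<2$ and positive for $t>2$, so the integral is strictly decreasing in $\nu$. The left side of \eqref{critical} is positive for $\nu<1/2$ and equals $-Ek^2$ at $\nu=1$. Hence there is exactly one root, and it lies in $[1/2,1)$. For $d=2$ we have $\varphi=0$, so $\nu_2=1/2$. In general \eqref{critical} reads
$$\cot\frac{\pi\nu}2=\frac{E[k^\nu\sin(\nu\arcsin k)]}{E[k^\nu\cos(\nu\arcsin k)]}.$$
As $d\to\infty$, $\sqrt d\,k$ converges with all moments to the modulus of a standard normal variable. So the right side is $O(d^{-1/2})$ uniformly in $\nu\in[1/2,1]$, and $\nu_d\to1$. At $\nu=\nu_d$ the right side is then asymptotic to $\sqrt{\pi/(2d)}$, and the left side to $\pi(1-\nu_d)/2$.
\end{proof}

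\section{Conclusion}

With learning rate $c/n$ and $cg\ge1$, storing one vector costs nothing in the almost sure rates of Theorem \ref{ergodic}, for any distribution with a covariance. Learning rates that decay more slowly can require more moments. Table \ref{tab} compares the conditions.

\begin{table}[h]
\centering
\caption{Moment conditions for almost sure convergence with $\gamma_n=cn^{-a}$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Data&Range of $a$&Order of moment&Status\\
\hline
I.i.d.\ \cite{kra,chen}&$(1/2,1]$&$4$&assumed there\\
\hline
Ergodic, almost every start&$a=1$&$2$&sufficient\\
\hline
Corollary \ref{cor}(1)&$(0,1]$&$4/(3a)$&exact\\
\hline
Elliptical&$(0,1]$&$2/a$&exact\\
\hline
\end{tabular}
\end{table}

Three questions remain open.

\begin{enumerate}
\item For $a<1$, Lemma \ref{sufficient} gives a sufficient condition without (S$_\alpha$), but our proof of necessity uses (S$_\alpha$) outside the elliptical case. We have no exact criterion when $\zeta$ has infinite variance and an irregular tail.

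\item Theorem \ref{infinite} treats data lying in a hyperplane, and it leaves out $\nu=\nu_d$. What is the critical index when there is noise in the direction $\theta$?

\item Oja's rule changes when a multiple of $I$ is added to $A_n$, so its exact conditions may differ from \eqref{moments}. It would be useful to find them, and to treat several eigenvectors at once.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{bdf} A. Balsubramani, S. Dasgupta and Y. Freund, The fast convergence of incremental PCA, \emph{NIPS}, 2013.

\bibitem{bmy} J. Blanchet, A. Mijatovi\'c and W. Yang, Limit theorems for stochastic gradient descent with infinite variance, arXiv preprint, 2024.

\bibitem{bd} O. Brandi\`ere and M. Duflo, Les algorithmes stochastiques contournent-ils les pi\`eges?, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32 (1996).

\bibitem{chen} J. Chen, Convergence rate of Krasulina estimator, arXiv preprint, 2018.

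\bibitem{cwk} E. K. P. Chong, I.-J. Wang and S. R. Kulkarni, Noise conditions for prespecified convergence rates of stochastic approximation algorithms, \emph{IEEE Trans. Inform. Theory} 45 (1999).

\bibitem{il} I. A. Ibragimov and Yu. V. Linnik, \emph{Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, 1971.

\bibitem{jain} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford, Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm, \emph{COLT}, 2016.

\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, How to escape saddle points efficiently, \emph{ICML}, 2017.

\bibitem{kra} T. P. Krasulina, The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix, \emph{USSR Comput. Math. Math. Phys.} 9 (1969).

\bibitem{kra2} T. P. Krasulina, On stochastic approximation processes with infinite variance, \emph{Theory Probab. Appl.} 14 (1969).

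\bibitem{kc} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers, \emph{COLT}, 2016.

\bibitem{nguyen} H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen and S. T. Maguluri, Almost sure convergence of stochastic approximation: an interplay of noise and step size, arXiv:2602.10580, 2026.

\bibitem{ok} E. Oja and J. Karhunen, On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix, \emph{J. Math. Anal. Appl.} 106 (1985).

\bibitem{pem} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann. Probab.} 18 (1990).

\bibitem{prs} T. Pham, A. Rinaldo and P. Sarkar, Streaming PCA: averaging from a geometric perspective, arXiv:2609.23332, 2026.

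\bibitem{wz} H. Walk and L. Zsid\'o, Convergence of the Robbins--Monro method for linear problems in a Banach space, \emph{J. Math. Anal. Appl.} 139 (1989).

\bibitem{wang} H. Wang, M. G\"urb\"uzbalaban, L. Zhu, U. \c{S}im\c{s}ekli and M. A. Erdogdu, Convergence rates of stochastic gradient descent under infinite noise variance, \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
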